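\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\m}[1]{\mathrm{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the Normal Fan Theorem for Discrete Exponential Families:\\ A Short Proof by Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degeneracy of exponential random graph models reflects the behavior of a discrete exponential family when its natural parameter is large. Fienberg, Rinaldo and Zhou showed that this behavior is governed by the normal fan of the convex support. Directions inside the normal cone of a face lead to a distribution on that face, directions away from the cone do not, and directions away from the whole fan send the mean to infinity. We give a short proof of all three statements based on a single likelihood ratio. The first statement follows by dominated convergence. The other two follow from Fatou's lemma and the observation that the ratio is at most one at the mean. The argument uses neither the mean value parametrization nor the combinatorics of the fan, and it applies unchanged to families that are not discrete or polyhedral.
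\end{abstract}

\section{Introduction}

The theorem studied in this article originates in the statistical analysis of networks. Exponential random graph (ERG) models, which go back to \cite{HL81} and \cite{FS86}, often place almost all of their mass on a few extreme graphs, and their likelihood may have no maximizer \citep[see][]{H03}. Both phenomena concern the limits of an exponential family along unbounded sequences of natural parameters.

Such limits have a long history. They were described by \cite{BN78} for finite supports, by \cite{B86} for countable supports under regularity conditions, and by \cite{CM05} in general. For discrete families with polyhedral convex support, \citet[Theorem 2.4]{FRZ09} identified the limits of the densities and of the means in terms of the normal fan, allowing the direction of the parameter to vary along the sequence. We call their result the normal fan theorem, and we refer throughout to the arXiv version of their paper. Related results appear in \cite{G09}, \cite{MP10} and \cite{EG18}.

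Here we give a simpler proof of the whole theorem. We compare the distribution at the current parameter with the one at the starting point through their likelihood ratio, and we evaluate this ratio at the current mean as well as at sample points. At the mean it is at most one. On the other hand, it can remain bounded only where the limiting direction is maximized over the convex support. These two observations give the second and third parts of the theorem together, and the same ratio is the normalizing constant in the first part. Apart from standard integration theory, the only tool is the separation theorem for convex sets.

Section \ref{sec:setting} fixes the assumptions, and Section \ref{sec:ratio} introduces the normal fan and the likelihood ratio. The theorem is stated in Section \ref{sec:main}, and Section \ref{sec:compare} relates our argument to earlier ones. Section \ref{sec:erg} illustrates the key inequality on ERG models. The proofs are in Appendix A. Appendix B records the fact from convexity that we use and an example concerning the assumptions.

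As for notation, $\langle x,y\rangle$ and $\|x\|_2$ are the usual inner product and norm on $\R^k$. For a set $A$, we write $1_A$ for its indicator, $\m{lin}(A)$ for its linear span and $\m{ri}(A)$ for its interior relative to its affine hull.

\section{Limits of Exponential Families with Polyhedral Support}

\subsection{Settings}\label{sec:setting}

Let $\nu$ be a nonzero Borel measure on $\R^k$, and let $\Theta$ be a nonempty set on which
\[
\psi(\theta)=\log\int e^{\langle\theta,x\rangle}\,d\nu(x)
\]
is finite. For $\theta\in\Theta$, let $\Prob_\theta$ be the distribution with $\nu$-density
\[
p_\theta(x)=e^{\langle\theta,x\rangle-\psi(\theta)},
\]
and let $\E_\theta$ denote expectation when $X\sim\Prob_\theta$. We use this formula for $p_\theta(x)$ at every $x\in\R^k$, whether or not $x$ can be observed.

The \emph{convex support} of a measure is the smallest closed convex set whose complement is null. For a discrete measure it is the closed convex hull of the atoms. We denote the convex support of $\nu$ by $\m{P}$. For $c\in\R^k$, the set of maximizers
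\[
\m{P}^{c}=\{z\in\m{P}\colon \langle c,x-z\rangle\le 0\text{ for all }x\in\m{P}\}
\]
is closed and convex. The \emph{faces} of $\m{P}$ are the nonempty sets of this form, and $\nu_F$ is the restriction of $\nu$ to the face $F$. The assumptions of \cite{FRZ09} are:
\begin{itemize}
\item[(A1)] the support of $\nu$ is countable;
\item[(A2)] $\m{P}$ is a polyhedron of dimension $k$;
\item[(A3)] every face $F$ has $\nu(F)>0$ and is the convex support of $\nu_F$;
\item[(A4)] $\Theta$ is open.
\end{itemize}
We have stated (A3) in the form in which they use it. It holds whenever every face is the convex hull of a set of atoms; see Appendix B.

By (A4), for each $\theta\in\Theta$ we have $\E_\theta[e^{\pm\epsilon X_i}]<\infty$ for all $i$ and small $\epsilon>0$, so $X$ has moments of all orders. Its mean lies in every closed half-space containing $\m{P}$, and hence in $\m{P}$.

The extended family contains, for each face $F$ and each $\theta\in\Theta$, the conditional distribution $\Prob_\theta(\,\cdot\mid F)$. Its $\nu$-density is
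\begin{equation}\label{eq:face}
p^F_\theta(x)=\frac{e^{\langle\theta,x\rangle}1_F(x)}{\int_F e^{\langle\theta,y\rangle}\,d\nu(y)}=\frac{p_\theta(x)1_F(x)}{\Prob_\theta(F)}.
\end{equation}

\subsection{The Normal Fan and the Likelihood Ratio}\label{sec:ratio}

The \emph{normal cone} of a face $F$ is the convex cone
\[
N_F=\{c\in\R^k\colon F\subseteq\m{P}^c\}.
\]
These cones form the \emph{normal fan} of $\m{P}$. We write $|\mathcal{N}(\m{P})|$ for their union, so that $c\in|\mathcal{N}(\m{P})|$ if and only if $\m{P}^c\ne\emptyset$.

If $\zeta\in\m{lin}(N_F)$, then $\langle\zeta,\cdot\rangle$ is constant on $F$. By (\ref{eq:face}), the density $p^F_\eta$ is therefore the same for all $\eta$ in the congruence class $\theta_F=(\theta+\m{lin}(N_F))\cap\Theta$. We denote this density by $p^F_{\theta_F}$ and its mean by $\mu^F$.

We consider sequences
\begin{equation}\label{eq:seq}
\theta_n=\eta+\rho_nd_n\in\Theta,\qquad \eta\in\Theta,\quad d_n\in\R^k,\quad 0\le\rho_n\to\infty,
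\end{equation}
with means $\mu_n=\E_{\theta_n}[X]$. Since $e^{\psi(\theta_n)-\psi(\eta)}=\E_\eta[e^{\rho_n\langle d_n,X\rangle}]$, the likelihood ratio of $\eta$ to $\theta_n$ at a point $z\in\R^k$ is
\begin{equation}\label{eq:L}
L_n(z)=\frac{p_\eta(z)}{p_{\theta_n}(z)}=\E_\eta\left[e^{\rho_n\langle d_n,X-z\rangle}\right].
\end{equation}
Each of the two expressions for $L_n$ yields one part of the next lemma.

\begin{lemma}\label{lem:L}
For any sequence of the form (\ref{eq:seq}):
\begin{enumerate}
\item $L_n(\mu_n)\le 1$ for every $n$;
\item if $d_n\to d$, $z_n\to z\in\m{P}$ and $\sup_nL_n(z_n)<\infty$, then $z\in\m{P}^d$.
\end{enumerate}
\end{lemma}

\subsection{Main result}\label{sec:main}

The normal fan theorem concerns the two statements
\begin{align}
&p_{\theta_n}\to p^F_{\theta_F}\quad\nu\text{-almost everywhere},\label{eq:dens}\\
&\mu_n\to\mu^F\in\m{ri}(F).\label{eq:mean}
\end{align}

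\begin{theorem}[\citealp{FRZ09}]\label{thm:main}
Assume (A1)--(A4). Let $F$ be a face of $\m{P}$, let $\theta\in\Theta$, and let $\{\theta_n\}$ be as in (\ref{eq:seq}), with $\eta\in\theta_F$ and with all $d_n$ in a compact set $R$.
\begin{enumerate}
\item If $R\subset\m{ri}(N_F)$, then both (\ref{eq:dens}) and (\ref{eq:mean}) hold.
\item If $R\cap N_F=\emptyset$, then neither (\ref{eq:dens}) nor (\ref{eq:mean}) holds.
\item If $R\cap|\mathcal{N}(\m{P})|=\emptyset$, then, in addition, $\|\mu_n\|_2\to\infty$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remarks}
\begin{enumerate}
\item The original statement takes the $d_n$ to be unit vectors. We do not need this.
\item The proof never uses (A1) or (A2). The theorem thus holds for any base measure satisfying (A3) and (A4), with faces defined as above, that is, exposed faces.
\item The assertions about the means in parts 2 and 3 do not use (A3) either.
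\end{enumerate}

The proof of part 1 also gives other modes of convergence. For a fixed direction, convergence in Kullback--Leibler divergence and convergence of the Fisher information appear in Corollaries 2.10 and 2.11 of \cite{FRZ09}.

\begin{corollary}\label{cor:modes}
In the situation of part 1, $\E_{\theta_n}[f(X)]\to\E_\eta[f(X)\mid X\in F]$ for every $\Prob_\eta$-integrable function $f$. In particular, all moments and the Fisher information matrices converge. Moreover, the Kullback--Leibler divergence $K(\Prob_\eta(\,\cdot\mid F),\Prob_{\theta_n})$ tends to zero.
\end{corollary}

\subsection{Relation to earlier arguments}\label{sec:compare}

\cite{FRZ09} prove part 1 by splitting the normalizing integral into three pieces according to the inequalities that define $F$, and by treating points on and off $F$ separately. They prove part 3 through a lower limit of half-spaces, and they reduce part 2 to the other two parts. The polyhedral facts required are collected in their Lemma 7.2. Their argument concerns the densities, and the passage to the means is asserted without details.

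Their reduction of part 2 also needs a subsequence of directions that lies in a compact subset either of a single $\m{ri}(N_{F'})$ or of the complement of the fan. Such a subsequence need not exist: take the unit square, $F=\{(0,0)\}$ and $d_n=(\cos\frac1n,\sin\frac1n)$. Our proof makes no such reduction and treats the means directly.

The mechanism in part 1, that tilting in a normal direction amounts in the limit to conditioning on a face, is classical. It underlies the original proof, and for a fixed direction it is Theorem 6 of \cite{G09} \citep[see also][Theorem 2]{MP10}. We only arrange it so that one bounded weight handles all points, and the means, at once. \cite{EG18} obtain convergence of moments along likelihood maximizing sequences by a longer route, through generalized affine functions and cumulant generating functions.

The main saving is in parts 2 and 3, where the closest work is that of \cite{CM05}. Their Corollary 5 already implies that a limit of the means maximizes the limiting direction over $\m{P}$, for a general base measure, and their Theorem 1 is the analogue for weak limits. They deduce the corollary from their Lemma 8, an exponential estimate involving an interior point and two radii, which rests in turn on an auxiliary lemma. Lemma \ref{lem:L} replaces these estimates with one application each of Jensen's inequality and Fatou's lemma.

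The two halves of Lemma \ref{lem:L} are themselves familiar. The first is the nonnegativity of the Kullback--Leibler divergence; see \cite{D26} for a recent account of its consequences for exponential families. The second is a version of the growth argument used to prove the existence of maximum likelihood estimates \citep{BN78,B86}. Our contribution is to combine them at the moving point $z_n=\mu_n$.

\section{Application to Exponential Random Graph Models}\label{sec:erg}

Let $T$ be an $\R^k$-valued statistic on the $2^{\binom g2}$ simple graphs with $g$ labeled nodes, and let $\nu(\{t\})$ count the graphs with $T=t$. Then $\Theta=\R^k$, and $\Prob_\theta$ is the law of $T$ under the ERG model with parameter $\theta$. In this setting the first part of Lemma \ref{lem:L} reduces to the usual energy--entropy bound of statistical mechanics, which measures how quickly the mean approaches the boundary.

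\begin{corollary}\label{cor:erg}
For every $d\in\R^k$ and $\rho>0$,
\[
0\le\max_{t\in\m{P}}\langle d,t\rangle-\langle d,\E_{\rho d}[X]\rangle\le\binom g2\frac{\log2}{\rho}.
\]
\end{corollary}

For instance, in the edge and triangle model on 9 nodes studied by \cite{FRZ09}, the expected number of triangles at the parameter $(0,-\rho)$ is less than $25/\rho$.

\section{Discussion}

The three parts of the normal fan theorem describe one function, the likelihood ratio $L_n$. Its limit at a point of $F$ identifies the limiting distribution, and its boundedness at the mean restricts where the means can accumulate. We never need to know that the mean map is invertible, what its range is, or that convergence of the densities is equivalent to convergence of the means. The polyhedral assumption makes the fan finite and computable, which matters in applications, but the limits do not depend on it.

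\section{Appendix A: Proofs}

We use the following description of the relative interior, which is a form of the separation theorem (Lemma \ref{lem:ri} in Appendix B). For a nonempty convex set $K\subset\R^k$ and a point $m\in\R^k$,
\begin{equation}\label{eq:ri}
m\in\m{ri}(K)\quad\Longleftrightarrow\quad
\text{every linear $\ell$ with $\ell\le\ell(m)$ on $K$ satisfies $\ell=\ell(m)$ on $K$.}
\end{equation}

\begin{proof}[{\bf Proof of Lemma \ref{lem:L}}]
1. The function $L_n=p_\eta/p_{\theta_n}$ is the exponential of an affine function, so it is convex. By Jensen's inequality,
\[
L_n(\mu_n)\le\E_{\theta_n}[L_n(X)]=\int p_\eta\,d\nu=1.
\]

2. On the set $H=\{x\colon\langle d,x-z\rangle>0\}$, the functions $e^{\rho_n\langle d_n,x-z_n\rangle}$ tend to infinity. Their $\Prob_\eta$-integrals $L_n(z_n)$ are bounded, so $\Prob_\eta(H)=0$ by Fatou's lemma, and hence $\nu(H)=0$. The complement of $H$ is closed and convex, so it contains $\m{P}$. This says that $z\in\m{P}^d$.
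\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
\emph{Part 1.} Fix $z\in F$ and put $w_n(x)=e^{\rho_n\langle d_n,x-z\rangle}$, so that
\begin{equation}\label{eq:w}
p_{\theta_n}=\frac{p_\eta\,w_n}{L_n(z)},\qquad L_n(z)=\E_\eta[w_n(X)].
\end{equation}
Since $d_n\in N_F$, we have $w_n\le1$ on $\m{P}$ and $w_n=1$ on $F$. Let $x\in\m{P}\setminus F$. The linear function $c\mapsto\langle c,x-z\rangle$ is nonpositive on $N_F$, and it is negative at any $c$ with $F=\m{P}^c$. By (\ref{eq:ri}), it has no zero in $\m{ri}(N_F)$. Its maximum over the compact set $R$ is therefore negative, and $w_n(x)\to0$.

Thus $w_n\to1_F$ boundedly on $\m{P}$. By dominated convergence, $L_n(z)\to\Prob_\eta(F)>0$, and
\[
p_{\theta_n}\to\frac{p_\eta1_F}{\Prob_\eta(F)}=p^F_{\theta_F}\ \text{ on }\m{P},
\qquad
\mu_n=\frac{\E_\eta[Xw_n(X)]}{L_n(z)}\to\frac{\E_\eta[X1_F(X)]}{\Prob_\eta(F)}=\mu^F.
\]
Finally, let $\ell$ be linear with $\ell\le\ell(\mu^F)$ on $F$. The mean of $\ell$ under $p^F_{\theta_F}$ is $\ell(\mu^F)$, so equality holds $\nu_F$-almost everywhere, and hence on all of $F$ by (A3). By (\ref{eq:ri}), $\mu^F\in\m{ri}(F)$.

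\medskip
\emph{Parts 2 and 3.} Suppose that a subsequence of $\{\mu_n\}$ converges to a point $m$, which necessarily lies in $\m{P}$. Along a further subsequence, $d_n\to d\in R$. The two parts of Lemma \ref{lem:L}, with $z_n=\mu_n$, give
\[
m\in\m{P}^d.
\]
In particular, $d\in R\cap|\mathcal{N}(\m{P})|$. If this intersection is empty, then $\{\mu_n\}$ has no convergent subsequence, which means that $\|\mu_n\|_2\to\infty$.

If (\ref{eq:mean}) holds, then $m\in\m{ri}(F)$. By (\ref{eq:ri}), $\langle d,\cdot\rangle$ equals $\langle d,m\rangle$ throughout $F$, so $F\subseteq\m{P}^d$.

If (\ref{eq:dens}) holds, take any subsequence with $d_n\to d\in R$. For $\nu_F$-almost every $z$, the ratio $L_n(z)=p_\eta(z)/p_{\theta_n}(z)$ has a finite limit, so $z\in\m{P}^d$ by Lemma \ref{lem:L} with $z_n=z$. Since $\m{P}^d$ is closed and convex, (A3) again gives $F\subseteq\m{P}^d$.

Thus each of (\ref{eq:dens}) and (\ref{eq:mean}) produces a point $d\in R\cap N_F$, which completes the proof.
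\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:modes}}]
By (\ref{eq:w}), $\E_{\theta_n}[f(X)]=\E_\eta[f(X)w_n(X)]/L_n(z)$, and dominated convergence applies as before. The Fisher information is the covariance matrix of $X$. On $F$, the ratio $p^F_{\theta_F}/p_{\theta_n}$ equals the constant $L_n(z)/\Prob_\eta(F)$. This constant tends to one, and the divergence is its logarithm.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:erg}}]
The lower bound holds because $\mu=\E_{\rho d}[X]$ lies in $\m{P}$. The maximum is attained at a value $t$ of $T$, and $\Prob_0(\{t\})\ge2^{-\binom g2}$. Part 1 of Lemma \ref{lem:L}, with $\eta=0$, gives
\[
2^{-\binom g2}e^{\rho\langle d,t-\mu\rangle}\le\E_0\left[e^{\rho\langle d,X-\mu\rangle}\right]\le1,
\]
and the upper bound follows on taking logarithms.
\end{proof}

\section{Appendix B: Relative Interiors and Assumption (A3)}

\begin{lemma}\label{lem:ri}
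The equivalence (\ref{eq:ri}) holds for every nonempty convex set $K\subset\R^k$ and every $m\in\R^k$.
\end{lemma}

\begin{proof}
Theorem 11.3 of \cite{R70} states that two nonempty convex subsets of $\R^k$ have disjoint relative interiors if and only if they are separated by a hyperplane that does not contain both of them. Apply it to $K$ and $\{m\}$. It says that $m\notin\m{ri}(K)$ if and only if some linear $\ell$ satisfies $\ell\le\ell(m)$ on $K$, with strict inequality at some point of $K$.
\end{proof}

\cite{FRZ09} word (A3) as the requirement that each face be the convex hull of points of the support. They conclude from it that $\nu(F)>0$ and that $\nu_F$ has convex support $F$, which is our (A3). The conclusion is immediate when the points in question are atoms, and this is the reading that the theorem requires.

To see this, suppose that limits of atoms were also allowed. Put unit masses at $(0,0)$ and $(0,1)$, and mass $2^{-j}$ at $(1,1/j)$ for each $j\ge1$. Then $\m{P}$ is the unit square, and its four vertices lie in the closure of the set of atoms. However, the vertex $(1,0)$ has measure zero, so (\ref{eq:face}) is undefined for that face. Moreover, the only atom on the bottom edge $F$ is $(0,0)$, so $\mu^F\notin\m{ri}(F)$ and (\ref{eq:mean}) cannot hold.

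\begin{thebibliography}{99}

\bibitem[Barndorff-Nielsen(1978)]{BN78}
Barndorff-Nielsen, O. (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley, New York.

\bibitem[Brown(1986)]{B86}
Brown, L.~D. (1986). \emph{Fundamentals of Statistical Exponential Families}. IMS Lecture Notes--Monograph Series 9, Hayward, CA.

\bibitem[Csisz\'ar and Mat\'u\v{s}(2005)]{CM05}
Csisz\'ar, I. and Mat\'u\v{s}, F. (2005). Closures of exponential families. \emph{Annals of Probability}, 33, 582--600.

\bibitem[Dymetman(2026)]{D26}
Dymetman, M. (2026). Exponential families from a single KL identity. arXiv:2604.28036.

\bibitem[Eck and Geyer(2018)]{EG18}
Eck, D.~J. and Geyer, C.~J. (2018). Computationally efficient likelihood inference in exponential families when the maximum likelihood estimator does not exist. arXiv:1803.11240.

\bibitem[Fienberg et~al.(2009)]{FRZ09}
Fienberg, S.~E., Rinaldo, A. and Zhou, Y. (2009). On the geometry of discrete exponential families with application to exponential random graph models. arXiv:0901.0026. Journal version: Rinaldo, Fienberg and Zhou, \emph{Electronic Journal of Statistics}, 3, 446--484.

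\bibitem[Frank and Strauss(1986)]{FS86}
Frank, O. and Strauss, D. (1986). Markov graphs. \emph{Journal of the American Statistical Association}, 81, 832--842.

\bibitem[Geyer(2009)]{G09}
Geyer, C.~J. (2009). Likelihood inference in exponential families and directions of recession. \emph{Electronic Journal of Statistics}, 3, 259--289. arXiv:0901.0455.

\bibitem[Handcock(2003)]{H03}
Handcock, M.~S. (2003). Assessing degeneracy in statistical models of social networks. Working Paper 39, Center for Statistics and the Social Sciences, University of Washington.

\bibitem[Holland and Leinhardt(1981)]{HL81}
Holland, P.~W. and Leinhardt, S. (1981). An exponential family of probability distributions for directed graphs. \emph{Journal of the American Statistical Association}, 76, 33--50.

\bibitem[Malag\`o and Pistone(2010)]{MP10}
Malag\`o, L. and Pistone, G. (2010). A note on the border of an exponential family. arXiv:1012.0637.

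\bibitem[Rockafellar(1970)]{R70}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press, Princeton, NJ.

\end{thebibliography}

\end{document}
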